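# Sensing Privacy below the Resolvability Rate: Exact Limits for Two States and Fixed Blocklength

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure integrated sensing and communication (ISAC), an eavesdropper tries to infer the channel state from a mixture over codewords. Guo and Bloch hide the state with resolvability codes and leave open how much privacy a smaller codebook can provide. We study this question for two states, fixed blocklength, and finite channels with positive transition probabilities. First, we give a single-letter formula for the least detection exponent over all policies that use randomness at a given rate, with or without feedback. Second, we show that the least total variation between the two outputs of an open-loop codebook converges to a unit fraction $1/k$ or to zero. This holds for all such channel pairs when randomness is unlimited, and at all rates except explicit jump points for a class of nested pairs. Third, for binary symmetric channels and deterministic open-loop keyed codes with vanishing maximal error, we find this staircase as a function of the key rate. We also find the exact exponent when the receiver's worse channel is at least as noisy as both of the eavesdropper's. In the example of Guo and Bloch, the exponent vanishes at a masking key rate of $0.133$ bit, whereas resolvability needs at least $0.415$ bit.

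**Index Terms.** Integrated sensing and communication, sensing privacy, Chernoff information, resolvability, state masking.

## I. Introduction

A coded transmission illuminates the environment for everyone who receives it. Even if the message is encrypted, an eavesdropper (Eve) who knows the codebook may recover the codeword and use it as a pilot. Guo and Bloch [1] counter this by spending secret key to make Eve's observation nearly i.i.d. Their scheme requires a codebook rate above Eve's mutual information and a sufficiently large soft-covering exponent. Otherwise the transmitter (Tx) falls back on an open-loop code, and Eve's exponent is bounded as if she knew the codeword. Appendix C of [1] identifies the obstacle: no tight bound is available for the Chernoff information between two mixtures as a function of codebook size. That paper also gives no converse.

Several neighboring problems have been solved. Weinberger and Merhav [2] found the exponents for discriminating two channels under a *random* codebook, and Merhav [3] tests a random codebook against a product law. He, Pradhan and Winter [4] found the largest overlap exponent-wise between a codebook mixture and a *fixed product law*, and showed that random codes need not attain it. Theirs is the closest result to our Theorem 2, and corresponds to the case in which one state ignores the input and there is no feedback. With unlimited randomness, the exponent is given by the adversarial Chernoff theorem [5]. State masking in total variation is studied in [6], with emphasis on a square-root regime.

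In our problem both hypotheses are mixtures, and Tx chooses the law on which they overlap. That law need not resemble the output of a capacity-achieving input, so privacy can begin well below the resolvability rate. Our contributions are as follows.

1. We determine the least Chernoff information between the two mixtures at every positive randomness rate, with or without feedback (Theorem 2).
2. We show that Eve's least advantage against an open-loop codebook is asymptotically a unit fraction or zero, for unlimited randomness and, away from the jump points, for nested channels at any rate (Theorem 4).
3. For binary symmetric channels (BSCs), we solve both problems for keyed codes in which every codeword must be decodable by the legitimate receiver (Rx). The exponent result assumes that Rx's worse channel is no better than either of Eve's (Theorem 6).

We borrow key recycling from [8], and our exponent converses use a change of measure in the manner of [9]. Randomizing a noise level to confuse a detector is familiar from covert communication [7]. What is new in Theorem 4 is the rate this costs and the proof that no codebook does better.

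Our results concern the pairwise, fixed-length test to which [1, Eq. (15) and Lemma 4] reduces Eve's exponent. They are not a converse for the full sequential region of [1]. We do not optimize stopping rules, and we charge for all of Tx's local randomness.

## II. Notation

Alphabets are finite, and logarithms are natural except in Section IV. Channels are stochastic matrices, so $PV$ is the output law of $V$ under the input law $P$, and $\mathbb I(P;V)$ is the corresponding mutual information. We write $\mathbb H$ for entropy, $\mathbb D$ for relative entropy, and $\mathbb V$ for total variation. The Chernoff information of two positive pmfs satisfies [14, Sec. 11.9]

$$
\mathbb C(\mu_0\|\mu_1)=\min_\nu\max_{s}\mathbb D(\nu\|\mu_s),\qquad 1-\mathbb V(\mu_0,\mu_1)\le e^{-\mathbb C(\mu_0\|\mu_1)}. \tag{1}
$$

The binary entropy and divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$, and $a*b=a(1-b)+b(1-a)$.

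## III. System Model and Main Results

A state $s\in\{0,1\}$ is fixed during $n$ uses of a memoryless channel $W_s(y,z|x)>0$. Rx observes $Y$, which is fed back securely to Tx. Eve observes $Z$ through the marginal channel $V_s(z|x)$. These outputs are called $Y_1$ and $Y_2$ in [1]. Eve knows the channels and the policy.

**Definition 1.** A *policy of rate $r$* consists of a secret seed $J$, uniform on at most $e^{nr}$ values, and maps $X_t=f_t(J,Y^{t-1})$. It is an *open-loop codebook* if the maps ignore $Y^{t-1}$. Let $\mu_s$ be the law of $Z^n$ in state $s$. Eve's *advantage* is $\Delta=\mathbb V(\mu_0,\mu_1)$, and her *exponent* is $-\frac1n\log(1-\Delta)$.

The seed accounts for the message, dummy bits and any pre-shared key. Randomness extracted from the feedback is free. Eve's Bayes error is $(1-\Delta)/2$, which is within a factor two of the error probability $P_{d_2}$ of [1].

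Define

$$
E(r)=\inf\ \max_{s}\ \mathbb D\big(Q_{s,YZ|UX}\,\|\,W_s\mid Q_{s,UX}\big). \tag{2}
$$

The infimum is over finite alphabets $\mathcal U$ and pairs of laws $Q_0,Q_1$ of $(U,X,Y,Z)$ that have the same $(U,Z)$-marginal and each satisfy

$$
\mathbb I(X;Z|U)\le r+\mathbb H(Y|U,X,Z). \tag{3}
$$

**Theorem 2.** *Let $r>0$. For every $n$, every policy of rate $r$ satisfies*

$$
-\tfrac1n\log(1-\Delta)\ \ge\ \tfrac1n\mathbb C(\mu_0\|\mu_1)\ \ge\ E(r),
$$

*even if its maps may depend on $s$. There are policies of rate $r$, not depending on $s$, whose exponents converge to $E(r)$. Moreover,*

$$
E(r)=\sup\Bigg\{-\log\max_{P_0,P_1}\sum_z\prod_{s=0}^1\Big(\sum_{x,y}P_s(x)W_s(y,z|x)^{\frac1{1+\rho_s}}\Big)^{\lambda_s(1+\rho_s)}-r\sum_s\lambda_s\rho_s\Bigg\}, \tag{4}
$$

*where the supremum is over $\lambda_s,\rho_s\ge0$ with $\lambda_0+\lambda_1=1$. The same statements hold for open-loop codebooks after deleting $Y$ and replacing $W_s$ by $V_s$. We call the resulting function $E^{\rm ol}(r)$.*

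With constant $U$, the true channel and $r=R_1$, condition (3) is the condition $R_2\le R_1+R_{\rm key}$ of [1]. Theorem 2 says that this balance must be imposed on the atypical channel behavior that causes Eve's errors. The soft-covering exponent plays no role in the optimum.

A zero exponent does not mean that Eve learns nothing. We next determine her advantage in the open-loop mode that [1] adopts below the resolvability rate.

**Definition 3.** A *chain of length $k$* is a sequence of input laws $P_0,\dots,P_{k-1}$ with $P_jV_1=P_{j+1}V_0$ for $0\le j<k-1$. Let $k^*\in\{1,2,\dots,\infty\}$ be the supremum of the lengths of chains.

The pair $(V_0,V_1)$ is *nested* if $V_1=AV_0=V_0T$ for some stochastic matrices $A$ and $T$, and the rows of $V_0$ are linearly independent or have equal entropy. For a nested pair, put

$$
r_k=\min_P\ \max_{0\le j\le k}\ \sum_xP(x)\,\mathbb I\big(A^j(\cdot|x);V_0\big),\qquad k\ge0. \tag{5}
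$$

For example, additive-noise channels on a finite abelian group are nested if state 1 adds further independent noise.

**Theorem 4.** *Let $\Delta_n(r)$ be the least advantage over open-loop codebooks of rate $r$.*

*(a) For every pair $(V_0,V_1)$ and every $r>\log|\mathcal X|$, we have $\Delta_n(r)\to1/k^*$. No input law on $\mathcal X^n$ does asymptotically better.*

*(b) For a nested pair, $\Delta_n(r)\to1/k$ whenever $r_{k-1}<r<r_k$. If $r>r_k$ for all $k$, then $\Delta_n(r)\to0$.*

Theorems 2 and 4 impose no decoding requirement. We now add one for BSCs, where Tx's own sensing performance does not depend on the input.

Let $V_s=\mathrm{BSC}(q_s)$ with $0<q_0<q_1<\frac12$. Let Rx's channels be $\mathrm{BSC}(p_s)$ with $0<p_s<\frac12$, and put $p=\max(p_0,p_1)$. Extend $q_0,q_1$ to a sequence by

$$
1-2q_j=(1-2q_0)\Big(\frac{1-2q_1}{1-2q_0}\Big)^j.
$$

This pair is nested, with $A=T$ a BSC and $r_k=h(q_k)-h(q_0)$.

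**Definition 5.** An *$(R,K)$ code* is a sequence of open-loop codebooks $x^n(m,l)$, $m\in\mathcal M$, $l\in\mathcal L$, with $\frac1n\log|\mathcal M|\to R$ and $|\mathcal L|\le e^{nK}$. The pair $(M,L)$ is uniform. Rx knows the key $L$, and its probability of decoding $M$ incorrectly, maximized over $(m,l,s)$, tends to zero.

Here $M$ is everything that Rx decodes, such as a ciphertext and dummy bits. The rate $K$ counts only masking key. A one-time pad with a separate key keeps the message perfectly secret.

**Theorem 6.** *In this binary setting, let $0<R<\log2-h(p)$ and $K>0$.*

*(a) If $p\ge q_1$, the least asymptotic exponent over $(R,K)$ codes is*

$$
e(K)=\min_{\substack{q_0\le t_0\le t_1\le q_1\\ h(t_1)-h(t_0)\le K}}\max\{d(t_0\|q_0),\,d(t_1\|q_1)\}. \tag{6}
$$

*Also, $E^{\rm ol}(K)=e(K)$.*

*(b) For any $p$, define $a\in(0,\frac12)$ by $h(a*p)=R+h(p)$, and put*

$$
K_k=\min\{h(q_k),\ h(a*q_k)-R\}-h(q_0). \tag{7}
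$$

*The least asymptotic advantage over $(R,K)$ codes is $1/k$ for $K_{k-1}<K<K_k$. It is zero if and only if $R+K\ge\log2-h(q_0)$.*

In both parts, the value bounds the limit inferior for every code and is the limit for some code.

As $K\to0$, $e(K)$ tends to the known-codeword exponent used in [1]. Under the hypothesis of (a), that bound is therefore optimal at zero key rate and can be improved at every positive key rate. Part (b) shows that the resolvability condition of [1] is exactly what these codes need to reduce Eve to a blind guess.

## IV. Numerical Example

Consider the channels in Table I of [1]. After exchanging the state labels, $q_0=0.03$, $q_1=0.06$ and $p=0.15$. In this section rates and exponents are in bits.

Reliable communication is possible for $R<1-h(p)\approx0.390$. Resolvability requires $K\ge0.806-R$, which is at least $0.415$. Below that threshold, [1] bounds Eve's exponent by $3.9\times10^{-3}$ regardless of $K$. The optimum (6) is about $8.4\times10^{-4}$ at $K=0.0715$, and it reaches zero at $K\approx0.133$.

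Table I shows what further key achieves. Since $q_4<p$, the first four thresholds do not depend on $R$.

**Table I. Limits for the best $(R,K)$ code (thresholds rounded).**

| Masking key rate $K$ | Eve's advantage | Eve's Bayes error |
|---|---|---|
| $0$ to $0.133$ | $1$ | $2^{-ne(K)+o(n)}$ |
| $0.133$ to $0.236$ | $1/2$ | $1/4$ |
| $0.236$ to $0.319$ | $1/3$ | $1/3$ |
| $0.319$ to $0.387$ | $1/4$ | $3/8$ |
| $K_{k-1}$ to $K_k$ | $1/k$ | $(k-1)/(2k)$ |
| at least $0.806-R$ | $0$ | $1/2$ |

## V. Proof of Theorems 2, 4 and 6

We use three standard facts. In the first two, $Q$ is a law of $(U,X,Y,Z)$, the types of $u^N$ converge to $Q_U$, and symbol $i$ is sent over $Q(y,z|u_i,x)$. For each $\epsilon>0$, they hold for some $c>0$ and all large $N$, by the cited one-shot bounds and Hoeffding's inequality.

- **Soft covering** [10]. Draw at least $e^{N(\mathbb I(X;Z|U)+\epsilon)}$ codewords independently from $\prod_iQ(x_i|u_i)$. The expected total variation between their output mixture and $\prod_iQ(z_i|u_i)$ is at most $e^{-cN}$.
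- **Privacy amplification** [11]. Let $X^N\sim\prod_iQ(x_i|u_i)$, and apply to $Y^N$ a uniformly random function with at most $e^{N(\mathbb H(Y|U,X,Z)-\epsilon)}$ values. The result is within expected total variation $e^{-cN}$ of being uniform and independent of $(X^N,Z^N)$.
- **Mrs. Gerber's lemma** [12]. If a binary $n$-vector has entropy at least $nh(b)$, its output through $\mathrm{BSC}(q)$ has entropy at least $nh(b*q)$.

### A. Policy Description

*1) Tilted policy.* Fix $0<r'<r$, a pair $(Q_0,Q_1)$ feasible at rate $r'$, and $\epsilon>0$ with $r'+2\epsilon<r$. Write $D_s$ for the two divergences in (2). Tx uses $N=\lfloor\sqrt n\rfloor$ blocks of length $N$ and sends a constant in the remaining positions. Fix $u^N$ as above.

One seed bit selects a guess $s$. Put $I=\mathbb I(X;Z|U)$ and $H=\mathbb H(Y|U,X,Z)$, both under $Q_s$, and let

$$
\kappa=\Big\lceil \frac{N(I+\epsilon)}{\log2}\Big\rceil,\qquad \kappa'=\min\Big\{\kappa,\Big\lfloor \frac{N(H-\epsilon)^+}{\log2}\Big\rfloor\Big\}.
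$$

In each block, Tx sends one of $2^\kappa$ codewords drawn from $\prod_iQ_s(x_i|u_i)$. The first index comes from the seed. Each later index consists of a $\kappa'$-bit hash of the previous block's feedback and $\kappa-\kappa'$ fresh seed bits. By (3), the seed rate is at most $r'+2\epsilon+o(1)<r$. When $Y$ is deleted, $\kappa'=0$ and the policy is open loop.

*2) Chain codebook.* Let $U\sim P_U$, and let $P_0(\cdot|u),\dots,P_{k-1}(\cdot|u)$ be a chain for each $u$. Suppose that

$$
r>\sum_uP_U(u)\,\mathbb I(P_j(\cdot|u);V_s)\quad\text{for all }j<k\text{ and both }s. \tag{8}
$$

Fix $u^n$ with types converging to $P_U$. The codebook has $k$ parts of size $\lfloor e^{nr}/k\rfloor$, and part $j$ is drawn from $\prod_iP_j(\cdot|u_i)$.

*3) Dithered code.* For BSCs, take a code $c^n(m)$ of rate $R$ with vanishing maximal error on both of Rx's channels [13]. Given an open-loop codebook $v^n(l)$ of rate $K$, put $x^n(m,l)=c^n(m)\oplus v^n(l)$. This is an $(R,K)$ code. By data processing, its advantage is at most that of $v^n$.

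### B. Policy Analysis

*1) Exponent of the tilted policy.* Run the policy with guess $s$ over the auxiliary channel $Q_s(y,z|u_i,x)$. For one block with a uniform index, consider three quantities:

- the soft-covering error;
- the privacy-amplification error;
- the probability that $\sum_i\log\frac{Q_s(Y_i,Z_i|u_i,X_i)}{W_s(Y_i,Z_i|X_i)}>N(D_s+\epsilon)$.

Each is exponentially small on average over the codebook and hash, the third by Hoeffding's inequality. Fix a codebook and hash for which their sum is at most $e^{-cN}$, for some $c>0$.

Let $\nu=\prod_iQ_s(z_i|u_i)$, which does not depend on $s$. By induction, the joint law of Eve's first $b$ blocks and the next index is within $be^{-cN}$ of $\nu^{\otimes b}$ times the uniform law. Hence Eve's $N$ blocks have law within $o(1)$ of $\nu^{\otimes N}$. By a union bound, the total log-likelihood ratio is at most $n(D_s+\epsilon)$ with probability $1-o(1)$.

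Now change measure to the true channel. The guess is correct with probability $\frac12$, so every event $\mathcal A$ about Eve's $N$ blocks satisfies

$$
\mu_s(\mathcal A)\ge\tfrac12e^{-n(D_s+\epsilon)}\big(\nu^{\otimes N}(\mathcal A)-o(1)\big).
$$

We have $1-\Delta=\min_{\mathcal A}\{\mu_0(\mathcal A)+\mu_1(\mathcal A^c)\}$. The last $n-N^2\le2N$ symbols reduce this by at most a factor $e^{O(N)}$, because the kernels are positive. The exponent is therefore at most $\max_sD_s+\epsilon+o(1)$.

The function $E$ is finite on $[0,\infty)$, since a constant $X$ satisfies (3). It is convex by time sharing in $U$, and hence continuous at $r>0$. Optimizing the pair and letting $r'\uparrow r$ and $\epsilon\downarrow0$ proves achievability in Theorem 2.

*2) Advantage of the chain codebook.* By (8) and soft covering, some realization makes all $2k$ output laws, one per part and state, asymptotically equal to the corresponding product laws. By the chain property, these product laws can be labeled $\nu_0,\dots,\nu_k$ so that part $j$ yields $\nu_j$ in state 0 and $\nu_{j+1}$ in state 1. The difference of the two mixtures telescopes:

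$$
\Delta\le\tfrac1k\mathbb V(\nu_0,\nu_k)+o(1)\le\tfrac1k+o(1). \tag{9}
$$

For Theorem 4(a), take $U$ constant and use any chain.

For Theorem 4(b), let $P_U$ attain $r_{k-1}$ and take $P_j(\cdot|u)=A^j(\cdot|u)$. These are chains because $V_1=AV_0$. Condition (8) holds for $s=0$ because $r>r_{k-1}$, and then for $s=1$ because $V_1=V_0T$.

*3) Keyed codes.* Let $(t_0,t_1)$ attain (6), and choose $\alpha$ with $\alpha*t_0=t_1$. Under $Q_0$, send $X\sim\mathrm{Bern}(\alpha)$ through $\mathrm{BSC}(t_0)$. Under $Q_1$, send $X=0$ through $\mathrm{BSC}(t_1)$. This pair is feasible at rate $K$, so $E^{\rm ol}(K)\le e(K)$. Dithering gives achievability in Theorem 6(a).

For Theorem 6(b), let $K>K_{k-1}$. If $K>h(q_{k-1})-h(q_0)$, dither with the chain codebook.

Otherwise $R+K>h(a'*q_{k-1})-h(q_0)$ for some $a'\in(a,\frac12)$. Split the keys into $k$ equal groups, and draw all codewords of group $j$ i.i.d. from $P_j=\mathrm{Bern}(a')A^j$, for $0\le j<k$. These laws form a chain that satisfies (8) at rate $R+K$. Moreover,

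$$
\mathbb I(P_j;\mathrm{BSC}(p_s))\ge h(a'*p)-h(p)>R.
$$

Let Rx look for the unique codeword with the given key that is jointly typical with $Y^n$ under either channel. Some realization then satisfies (9) and has average error $\epsilon_n\to0$, summed over the two states.

Discard the keys whose average error exceeds $\epsilon_n^{1/2}$. For each remaining key, discard the worst fraction $\epsilon_n^{1/4}$ of the messages and relabel the rest. The maximal error now vanishes, and each $\mu_s$ has changed by $o(1)$.

Finally, $K_k$ increases strictly to $\log2-R-h(q_0)$. At or above this limit, a diagonal sequence of codes gives $\Delta\to0$.

### C. Converse Analysis

*1) Theorem 2.* Let $\nu$ attain the minimum in (1), and let $\mathbb P_s$ be the true law of $(J,Y^n,Z^n)$. Define

$$
\mathbb Q_s(j,y^n,z^n)=\nu(z^n)\,\mathbb P_s(j,y^n|z^n).
$$

Then $\mathbb D(\mathbb Q_s\|\mathbb P_s)=\mathbb D(\nu\|\mu_s)\le\mathbb C(\mu_0\|\mu_1)$. Since $X_t$ is a function of $(J,Y^{t-1})$, under $\mathbb Q_s$ we have

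$$
\mathbb H(Y^n,Z^n|J)\le\sum_t\mathbb H(Y_t,Z_t|X_t,Z^{t-1}). \tag{10}
$$

Choose $t$ uniformly, and let $Q_s$ be the law of $U=(t,Z^{t-1})$ and $(X,Y,Z)=(X_t,Y_t,Z_t)$. Its $(U,Z)$-marginal is determined by $\nu$, so it is the same in both states. Dropping the divergence of the law of $J$ and using (10),

$$
\mathbb D(\mathbb Q_s\|\mathbb P_s)\ge n\,\mathbb E\log\frac1{W_s(Y,Z|X)}-\mathbb H(Y^n,Z^n|J)\ge n\,\mathbb D(Q_{s,YZ|UX}\|W_s\mid Q_{s,UX}).
$$

Using (10) again,

$$
n\mathbb H(Z|U)=\mathbb H(Z^n)\le\mathbb H(J)+\mathbb H(Y^n,Z^n|J)\le nr+n\mathbb H(Y,Z|U,X),
$$

which is (3). Thus $\mathbb C(\mu_0\|\mu_1)\ge nE(r)$. The argument did not require the same maps in both states, and it applies to open-loop codebooks with $Y$ deleted. Formula (4) is proved in Appendix A. ∎

*2) Theorem 4(a).* Assume $k=k^*<\infty$. We construct a statistic with values in $\{0,\dots,k\}$ that is typically larger in state 0, whatever the input.

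Let $\mathcal F_0$ be the set of all output pmfs, and put $\mathcal F_{j+1}=\{PV_0:PV_1\in\mathcal F_j\}$. These sets are compact. For $j\ge1$, the set $\mathcal F_j$ is nonempty exactly when a chain of length $j$ exists, so $\mathcal F_{k+1}=\emptyset$. Write $\mathcal F^\epsilon$ for the open $\epsilon$-neighborhood of $\mathcal F$.

Starting from $\epsilon_{k+1}=1$, choose $\epsilon_k,\dots,\epsilon_0>0$ in turn so that

$$
PV_1\in\mathcal F_j^{2\epsilon_j}\ \Longrightarrow\ PV_0\in\mathcal F_{j+1}^{\epsilon_{j+1}/2}. \tag{11}
$$

This is possible, since otherwise a limit point $P$ would have $PV_1\in\mathcal F_j$ and $PV_0\notin\mathcal F_{j+1}$. Let $\ell(z^n)$ be the largest $j\le k$ for which the type of $z^n$ lies in $\mathcal F_j^{\epsilon_j}$.

Fix an input of type $P$, and let $m$ be the largest $j\le k$ with $PV_1\in\mathcal F_j^{2\epsilon_j}$. By (11), $m<k$. With probability $1-o(1)$, uniformly in the input, the output type is within $\min_j\epsilon_j/2$ of $PV_s$. In that event $\ell\le m$ in state 1, and $\ell\ge m+1$ in state 0. Averaging over any input law gives

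$$
k\Delta\ge\mathbb E_{\mu_0}\ell-\mathbb E_{\mu_1}\ell\ge1-o(1).\qquad∎
$$

*3) Theorem 4(b).* Let $3\delta=r_k-r>0$. By the assumption on the rows of $V_0$, there is a function $g$ with $\sum_zV_0(z|x)g(z)=\mathbb H(V_0(\cdot|x))$ for all $x$. Put

$$
\mathcal A=\Big\{z^n:-\log\mu_0(z^n)-\sum_ig(z_i)\le n(r+\delta)\Big\}.
$$

Every codeword satisfies $\mu_0\ge e^{-nr}V_0^{\otimes n}(\cdot|x^n)$. Given that codeword in state 0, the variables $-\log V_0(Z_i|x_i)-g(Z_i)$ are independent, bounded and centered. Hence $\mu_0(\mathcal A)\to1$.

Let $\mathbf Z_0$ be Eve's observation in state 0, and obtain $\mathbf Z_{j+1}$ by passing $\mathbf Z_j$ through $T^{\otimes n}$. Given $x^n$, the law of $\mathbf Z_j$ is $\pi=\prod_i(A^jV_0)(\cdot|x_i)$, and

$$
\mathbb E_\pi\Big[-\log\pi(Z^n)-\sum_ig(Z_i)\Big]=\sum_i\mathbb I(A^j(\cdot|x_i);V_0).
$$

By (5), this is at least $n(r+3\delta)$ for some $j\in\{1,\dots,k\}$ depending on $x^n$. For that $j$, the bracket exceeds $n(r+2\delta)$ with probability $1-o(1)$, uniformly in $x^n$. At points of $\mathcal A$ where it does, $\pi\le e^{-n\delta}\mu_0$. Thus $\pi(\mathcal A)=o(1)$, and

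$$
\mathbb P(\mathbf Z_1,\dots,\mathbf Z_k\in\mathcal A)=o(1). \tag{12}
$$

Put $\varphi=\mathbf 1_{\mathcal A}\min\{1,\mu_0/\mu_1\}$. Define measures by $\sigma_0=\mu_0$ and $\sigma_{j+1}=\varphi\cdot(\sigma_jT^{\otimes n})$. Since $\mu_0T^{\otimes n}=\mu_1$, induction gives $\sigma_j\le\mu_0$. The mass lost in each step is therefore at most

$$
\sum_{z^n}\mu_1(1-\varphi)=1-\sum_{z^n\in\mathcal A}\min\{\mu_0,\mu_1\}\le\Delta+\mu_0(\mathcal A^c).
$$

The mass of $\sigma_k$ is $\mathbb E\prod_{j=1}^k\varphi(\mathbf Z_j)$, which is $o(1)$ by (12). Hence $k\Delta\ge1-o(1)$. ∎

*4) Theorem 6(a).* A reliable code may contain exponentially large clusters of nearby codewords. The next lemma shows that such clusters cannot lower Eve's exponent.

**Lemma 7.** *Let $V=\mathrm{BSC}(q)$ with $0<q<\frac12$, let $0<w<1$, and put $\phi(w)=\min_t\{d(t\|q)+wh(t)\}$. Every joint law $Q$ of binary vectors $(X^n,Z^n)$ satisfies*

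$$
\mathbb D(Q_{Z^n|X^n}\|V^{\otimes n}\mid Q_{X^n})+w\mathbb H(Z^n)\ge w\,\mathbb I(Q_{X^n};V^{\otimes n})+n\phi(w).
$$

*Proof:* Appendix B. ∎

We may assume $e(K)>0$. By monotonicity and continuity, the optimal pair in (6) then satisfies

$$
q_0<t_0<t_1<q_1,\qquad d(t_0\|q_0)=d(t_1\|q_1)=e(K),\qquad h(t_1)-h(t_0)=K.
$$

Suppose that $\mathbb C(\mu_0\|\mu_1)\le n(e(K)-\epsilon)$ along a subsequence, for some $\epsilon>0$. Let $\nu$ attain (1), and put $\mathbb Q_s(m,l,z^n)=\nu(z^n)\mathbb P_s(m,l|z^n)$.

Under $\mathbb Q_0$, let $t$ be the expected fraction of flipped symbols. Then $\mathbb H(Z^n|M,L)\le nh(t)$, and consequently $\mathbb D(\nu\|\mu_0)\ge nd(t\|q_0)$. It follows that $t<t_0$, so

$$
\mathbb H(\nu)\le\log|\mathcal M|+nK+nh(t_0)=\log|\mathcal M|+nh(t_1). \tag{13}
$$

Now work under $\mathbb Q_1$. Define $w\in(0,1)$ by $(1-w)\log\frac{1-t_1}{t_1}=\log\frac{1-q_1}{q_1}$. For $q=q_1$, the minimum defining $\phi(w)$ is attained at $t_1$, so $\phi(w)=e(K)+wh(t_1)$.

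Apply Lemma 7 conditionally on $L$. Since $p\ge q_1$, Rx's worse channel is a degraded version of $V_1$. Since the *maximal* error vanishes, Fano's inequality applies under the changed law of $(M,L)$. The mutual information in the lemma, averaged over $L$, is therefore at least $\mathbb H(M|L)-o(n)$. We obtain

$$
\begin{aligned}
\mathbb D(\nu\|\mu_1)+w\mathbb H(\nu)
&\ge\log|\mathcal M|-\mathbb H(M|L)+\mathbb D(\mathbb Q_{1,Z^n|X^nL}\|V_1^{\otimes n}\mid\mathbb Q_{1,X^nL})+w\mathbb H(Z^n|L)\\
&\ge\log|\mathcal M|-(1-w)\mathbb H(M|L)+n\phi(w)-o(n)\\
&\ge w\log|\mathcal M|+ne(K)+nwh(t_1)-o(n).
\end{aligned}
$$

With (13), this gives $\mathbb D(\nu\|\mu_1)\ge ne(K)-o(n)$, a contradiction.

With $|\mathcal M|=1$, the same argument needs no decoder and proves $E^{\rm ol}(K)\ge e(K)$. ∎

*5) Theorem 6(b).* Let $K<K_k$, and let $\mu_j$ be the output law of the code over $\mathrm{BSC}(q_j)$. Since $\mu_{j+1}=\mu_jT^{\otimes n}$, data processing and the triangle inequality give $\mathbb V(\mu_0,\mu_k)\le k\Delta$.

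Let $\mathcal B_\epsilon$ be the set of words within distance $n(q_0+\epsilon)$ of the codebook. Then $\mu_0(\mathcal B_\epsilon)\to1$, so it suffices to show that $\mu_k(\mathcal B_\epsilon)\to0$ for small $\epsilon$.

Suppose that $\mu_k(\mathcal B_\epsilon)\ge\gamma>0$ along a subsequence. Then some key has at least $\gamma|\mathcal M|/2$ messages whose output over $\mathrm{BSC}(q_k)$ lies in $\mathcal B_\epsilon$ with probability at least $\gamma/2$. Distance to the codebook is 1-Lipschitz, so by McDiarmid's inequality these outputs lie in $\mathcal B_{2\epsilon}$ with probability $1-o(1)$.

Send a uniformly chosen such message, and let $n\eta(t)$ be the output entropy over $\mathrm{BSC}(t)$. Counting the points of $\mathcal B_{2\epsilon}$ gives

$$
\eta(q_k)\le R+K+h(q_0+2\epsilon)+o(1). \tag{14}
$$

Fano's inequality gives $\eta(p)\ge R+h(p)-o(1)=h(a*p)-o(1)$. If $q_k\le p$, data processing yields $\eta(q_k)\ge R+h(q_k)-o(1)$. If $q_k>p$, Mrs. Gerber's lemma yields $\eta(q_k)\ge h(a*q_k)-o(1)$. In both cases $\eta(q_k)\ge R+K_k+h(q_0)-o(1)$, which contradicts (14) for small $\epsilon$. ∎

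## Appendix A: Proof of (4)

For laws $Q_0,Q_1$ of $(X,Y,Z)$ with equal $Z$-marginals, put

$$
D_s=\mathbb D(Q_{s,YZ|X}\|W_s\mid Q_{s,X}),\qquad G_s=\mathbb H(Z)-\mathbb H_{Q_s}(Y,Z|X).
$$

Allowing $U$ replaces the compact set of vectors $(D_0,D_1,G_0,G_1)$ by its convex hull, and (3) reads $G_s\le r$. The minimax theorem gives

$$
E(r)=\sup_{\lambda,\gamma}\ \min_{Q_0,Q_1}\sum_s\big[\lambda_sD_s+\gamma_s(G_s-r)\big],
$$

where $\lambda$ is a probability vector, $\gamma_s\ge0$, and the inner minimum needs no $U$. By continuity, we may take $\lambda_s>0$ and write $\gamma_s=\lambda_s\rho_s$.

Using $\mathbb H(X)=\min_P\mathbb E\log(1/P(X))$, we have

$$
D_s+\rho_sG_s=-\mathbb H(Z)+(1+\rho_s)\min_{P_s}\mathbb E_{Q_s}\log\frac{Q_s(X,Y|Z)}{P_s(X)W_s(Y,Z|X)^{1/(1+\rho_s)}}.
$$

The minimum of the expectation over $Q_s(x,y|z)$ is $-\mathbb E\log g_s(Z)$, where $g_s(z)$ is the inner sum in (4). It remains to minimize

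$$
-\mathbb H(Z)-\mathbb E\log\prod_sg_s(Z)^{\lambda_s(1+\rho_s)}
$$

over the common law of $Z$. The minimum is $-\log\sum_z\prod_sg_s(z)^{\lambda_s(1+\rho_s)}$, which proves (4). ∎

## Appendix B: Proof of Lemma 7

*Reduction to one letter.* Let $\tilde Y^n$ be the output of $V^{\otimes n}$ on $X^n$, with noise independent of $(X^n,Z^n)$. As in the Csiszár–Körner sum identity [13], put $U_i=(Z^{i-1},\tilde Y_{i+1}^n)$. Given $(U_i,X_i)$, the law of $\tilde Y_i$ is $V(\cdot|X_i)$. Telescoping $\mathbb H(Z^i,\tilde Y_{i+1}^n)$ therefore gives

$$
\mathbb H(Z^n)-\mathbb I(X^n;\tilde Y^n)=\sum_i\big[\mathbb H(Z_i|U_i)-\mathbb I(X_i;\tilde Y_i|U_i)\big].
$$

Also,

$$
\mathbb H(Z^n|X^n)=\sum_i\mathbb H(Z_i|X^n,U_i)\le\sum_i\mathbb H(Z_i|X_i,U_i).
$$

The divergence in the lemma is thus at least $\sum_i\mathbb D(Q_{Z_i|X_iU_i}\|V\mid Q_{X_iU_i})$. It suffices to prove the case $n=1$ and apply it given each value of $U_i$.

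*One letter.* Put $\beta=1-w$, and define $v$ by $\frac v{1-v}=(\frac q{1-q})^{1/\beta}$. For all $t$,

$$
d(t\|q)+wh(t)=\phi(w)+\beta d(t\|v),
$$

because the two sides have the same derivative and the same minimum.

Let $B_x$ be the rows of $\mathrm{BSC}(v)$, and let $\mathbb D_\beta(P\|P')=-\frac1w\log\sum P^\beta P'^{\,w}$ be the Rényi divergence. The identity above and Gibbs' inequality give

$$
\begin{aligned}
\mathbb D(Q_{Z|X}\|V\mid Q_X)+w\mathbb H(Z)-\phi(w)
&=\sum_xQ_X(x)\big[\beta\mathbb D(Q_{Z|x}\|B_x)+w\mathbb D(Q_{Z|x}\|Q_Z)\big]\\
&\ge w\sum_xQ_X(x)\,\mathbb D_\beta(B_x\|Q_Z).
\end{aligned}
$$

Moving $Q_Z(1)$ to the nearest point of $[v,1-v]$ increases neither Rényi divergence. We may therefore replace it by $v*c$ for some $c\in[0,1]$. We claim that

$$
\mathbb D_\beta\big(\mathrm{Bern}(v)\,\|\,\mathrm{Bern}(v*c)\big)\ge d(q\|q*c),\qquad0\le c\le1. \tag{15}
$$

Applying (15) at $c$ and at $1-c$ bounds the last sum from below by

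$$
\sum_xQ_X(x)\,\mathbb D\big(V(\cdot|x)\,\|\,\mathrm{Bern}(q*c)\big)\ge\mathbb I(Q_X;V),
$$

which proves the lemma.

*Proof of (15).* Call the two sides $f_\beta(c)$ and $f_1(c)$. Both vanish at $c=0$, so it suffices to compare derivatives. Put

$$
\theta=\tfrac12\log\tfrac{1-q}q,\qquad\psi_\beta=\operatorname{artanh}\big((2c-1)\tanh(\theta/\beta)\big).
$$

Then $1-2v=\tanh(\theta/\beta)$. For $c>0$, let $b=v*c$ and

$$
y=\Big(\frac{v(1-b)}{(1-v)b}\Big)^\beta=e^{-2(\theta+\beta\psi_\beta)}<1.
$$

Differentiation gives $f_\beta'(c)=\frac{(1-2v)(1-y)}{1-b+by}>0$, or equivalently

$$
\frac1{f_\beta'(c)}=\frac12-c+\frac1{2\tanh(\theta/\beta)\tanh(\theta+\beta\psi_\beta)}.
$$

The same formula with $\beta=1$ holds for $f_1$. It remains to show that

$$
\tanh(\theta/\beta)\tanh(\theta+\beta\psi_\beta)\ge\tanh\theta\,\tanh(\theta+\psi_1). \tag{16}
$$

If $c\le\frac12$, put $m=1-2c$. The function $\xi\mapsto\operatorname{artanh}(m\tanh\xi)$ vanishes at zero. It is concave on $[0,\infty)$, since its derivative is $m/(1+(1-m^2)\sinh^2\xi)$. Hence $\beta\psi_\beta\ge\psi_1$, and (16) holds factor by factor.

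If $c>\frac12$, then $0<\psi_1\le\theta$ and $\psi_\beta\ge\psi_1$. The function $\Lambda=\log\tanh$ is increasing and concave, and $\theta+w\psi_1\le\theta/\beta$. Therefore

$$
\begin{aligned}
\Lambda(\theta+\psi_1)-\Lambda(\theta+\beta\psi_\beta)
&\le\Lambda(\theta+\psi_1)-\Lambda(\theta+\beta\psi_1)\\
&\le\Lambda(\theta+w\psi_1)-\Lambda(\theta)\\
&\le\Lambda(\theta/\beta)-\Lambda(\theta),
\end{aligned}
$$

which is (16). ∎
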